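# Uniqueness of the implicit hazard function in profile likelihood estimation for a mixture of proportional hazards models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent class joint model of longitudinal and survival data, the profiled baseline hazard is defined by a fixed point equation. We determine exactly when this equation has one solution for every data set. Without covariates, the hazard ratio between the extreme classes must be at most $(3+\sqrt5)/2$, the square of the golden ratio. With covariates the threshold is again explicit. Below it, the EM iteration for the hazard converges from every start, at a geometric rate free of the sample size and the length of follow-up. Above it, the likelihood can have arbitrarily many local maxima in the hazard and the profile likelihood can fail to be differentiable. In that range we find the exact amount of follow-up for which uniqueness persists.

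**Keywords:** EM algorithm; Hardy inequality; Implicitly defined function; Joint model; Missing information; Mixture model; Profile likelihood.

## 1. Introduction

This paper determines when the implicit function used to profile out the baseline hazard in a finite mixture of Cox models is single valued. Our example is the joint model of ordinal responses and survival times in Hirose and Liu (2018), where the cumulative hazard is replaced by a solution of $\Lambda=\Psi_{\Theta,F}(\Lambda)$. For frailty models, Kosorok, Lee and Fine (2004) prove that a maximizer exists, and remark that their result "says nothing about uniqueness of the NPMLE". The difficulty is that the log-likelihood need not be concave, and the sup-norm contraction estimate for $\Psi_{\Theta,F}$ deteriorates as follow-up lengthens.

Our main tool is a sharp Hardy inequality for the missing information about $\Lambda$ (Theorem 2.1). It gives uniqueness in Theorem 2.2, and Theorem 2.3 shows that the constants cannot be improved. In Section 3 we compute the constants for the joint model and bound the curvature of its profile likelihood. We also show that a false solution can occur at the true parameter of a correctly specified model.

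The closest earlier results are local. Hirose (2016, Theorem 3.1) obtains a smooth solution near the true value when the derivative of $\Psi$ has norm below one. Hirose and Liu (2018, Appendix 4) check this under an upper bound on the cumulative hazard. Slud and Vonta (2004) work in a neighborhood of the true hazard in two-sample transformation models. Global arguments have used concavity on the logarithmic scale, as in Hunter and Lange (2002); compare condition (E1) of Kosorok, Lee and Fine (2004). That property can fail for a subject's contribution to a finite mixture, however close the classes are. For a parametric mixture of two exponential distributions, Chandak and Dullerud (2026) prove convergence of EM under a sufficient upper bound on the ratio of the scales.

## 2. Mixture of proportional hazards models and the implicit function

All finite dimensional parameters are fixed in this section. An observation is $O=(T,d,w,p)$. Here $T>0$ is the observed time, $d$ is the failure indicator, $w=(w_1,\dots,w_R)$ lists the subject's relative risks in the $R$ classes, and $p$ is a probability vector which collects the factors of the likelihood not involving $\Lambda$.

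The vector $w$ ranges over a compact set $\mathcal W\subset(0,\infty)^R$ containing at least one nonconstant vector. Let $a$ and $b$ be the smallest and largest entries occurring in $\mathcal W$. For a sample, always assumed to contain a failure, the log-likelihood is
$$
\mathcal L_n(\Lambda)=\sum_{i=1}^n\Big\{d_i\log\Delta\Lambda(T_i)+\log\sum_{r}p_{ir}e^{-w_{ir}\Lambda(T_i)}\Big\},\tag{1}
$$
where $\Lambda$ is a step function with positive jumps at the failure times. Ties are allowed.

Let $F$ be any distribution of $O$, with expectation $E$, and put $F^1(dt)=P(T\in dt,d=1)$. For a sample, $F$ is the empirical distribution. By *weights* we mean a probability vector $\gamma$ attached measurably to each subject. Define
$$
m=\sum_r\gamma_rw_r,\qquad v=\sum_r\gamma_r(w_r-m)^2,
$$
$$
S_\gamma(t)=E[m1\{T\ge t\}],\qquad \Lambda_\gamma(t)=\int_{(0,t]}\frac{dF^1}{S_\gamma}.
$$
The *weights of a function* $\Lambda$ are the posterior probabilities $\gamma_r\propto p_re^{-w_r\Lambda(T)}$. We put $\Psi_F(\Lambda)=\Lambda_\gamma$ for these weights. This is one EM step for the hazard, and it makes sense for every real measurable $\Lambda$. The equation under study is
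$$
\Lambda=\Psi_F(\Lambda),\tag{2}
$$
on the set of $t$ with $P(T\ge t)>0$.

**Monotonicity:** Let $A(t)=\int_{(0,t]}F^1(du)/P(T\ge u)$. Then
$$
dA/b\le d\Lambda_\gamma\le dA/a,\qquad EA(T)\le1,\qquad EA(T)^2\le2\int A\,dF^1\le2.\tag{3}
$$
Let $m(O,x)$ be the posterior mean when $\Lambda(T)=x$. Since $\partial m(O,x)/\partial x=-v\le0$, the inequality $\Lambda\le\Lambda'$ implies $d\Psi_F(\Lambda)\le d\Psi_F(\Lambda')$. Hence the iterates from $0$ increase to a solution $\Lambda^-$, and the iterates from $A/a$ decrease to a solution $\Lambda^+$. Every solution satisfies $d\Lambda^-\le d\Lambda\le d\Lambda^+$. If the solution is unique, the iterates from every start converge to it.

**The likelihood of a sample:** As a function of the jumps, $\mathcal L_n$ has compact upper level sets, locally uniformly in the $(w_i,p_i)$. Its critical points are the solutions of (2), and an EM step never decreases it.

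There are finitely many solutions. To see this, let $t_1<\dots<t_{n'}$ be the failure times, with multiplicities $n_j$, and let $t_{j(i)}$ be the last one not exceeding $T_i$. Starting from $x_{n'}=x$, define
$$
x_{j-1}=x_j-n_j\Big/\sum_{i:T_i\ge t_j}m(O_i,x_{j(i)}).
$$
Solutions correspond to zeros of $x\mapsto x_0$. This function is real analytic on $\mathbb R$, and $x_0-x$ is bounded.

For a bounded function $h$, write $H(t)=\int_{(0,t]}h\,d\Lambda$. Along the path $(1+sh)d\Lambda$, the second derivative of $\mathcal L_n/n$ at $s=0$ is
$$
E[vH(T)^2]-\int h^2dF^1.\tag{4}
$$
At a solution, the derivative of $\Psi_F$ in the coordinates $h$ is
$$
(Mh)(t)=E[vH(T)1\{T\ge t\}]/S_\gamma(t).
$$
It is self-adjoint in $L_2(F^1)$, with quadratic form $E[vH(T)^2]$. Its eigenvalues are the fractions of missing information of Dempster, Laird and Rubin (1977).

### 2.1. Hardy inequality and uniqueness of the solution

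**The constants:** Let $\mathcal A$ be the compact set of all pairs $(m,v)$ arising from $w\in\mathcal W$ and arbitrary weights. Let $\mathcal C$ be its convex hull, and define
$$
\rho=\max_{(m,v)\in\mathcal C}4v/m^2.
$$
Suppose the maximum is attained at $(m_*,v_*)$, and put $q_*=m_*/2$. The first order condition for the maximum of $v-\rho m^2/4$ on the convex set $\mathcal C$ is
$$
v\le\rho\,q_*(m-q_*)\qquad\text{for all }(m,v)\in\mathcal C.\tag{5}
$$

For $0<\sigma<\rho$, define
$$
k_\sigma(q)=\min_{\mathcal A}\Big(mq-\frac v\sigma\Big),\qquad G_\sigma(q)=q^2-k_\sigma(q),
$$
$$
q_\sigma=\max_{\mathcal A}\frac{v}{\sigma m},\qquad L_\sigma=\int_{q_\sigma}^\infty\frac{dq}{G_\sigma(q)}.\tag{6}
$$
The function $k_\sigma$ is increasing and $b$-Lipschitz, and it vanishes at $q_\sigma$. Also $G_\sigma\ge v_*/\sigma-m_*^2/4>0$ and $G_\sigma(q)\ge q^2-bq$. Thus $L_\sigma$ is finite, and it is continuous in $\sigma$ by dominated convergence. The solution of
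$$
Q'=G_\sigma(Q),\qquad Q(0)=q_\sigma,\tag{7}
$$
exists on $[0,L_\sigma)$ and increases to infinity. When $\rho>1$ we write $L=L_1$.

We measure the length of follow-up by
$$
\ell(\Lambda)=\Lambda^c(\infty)-\frac1b\sum_t\log\{1-b\,\Delta\Lambda(t)\},
$$
where $\Lambda^c$ is the continuous part, and $\ell=\infty$ if some jump is at least $1/b$. Thus $e^{-b\ell(\Lambda)}$ is the product-limit survival probability at relative risk $b$. For continuous $\Lambda$, $\ell(\Lambda)$ is the total cumulative hazard.

**Assumptions:** We call the weights $\gamma$ *$\sigma$-admissible* if one of the following holds.

- **(H1)** $\sigma=\rho$. There is no restriction on $F$ or $\gamma$.
- **(H2)** $0<\sigma<\rho$ and $\ell(\Lambda_\gamma)<L_\sigma$.

The $\sigma$-admissible weights form a convex set. Indeed, $1/S_\gamma$ is convex in $\gamma$, and $-\log(1-bx)$ is convex and increasing in $x$.

**Main result: the missing information and the number of solutions.** For two systems of weights, put
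$$
\mathrm{KL}(\gamma,\gamma')=E\sum_r\gamma_r\log\frac{\gamma_r}{\gamma'_r},\qquad 
D(\gamma,\gamma')=\int\Big(\frac{S_\gamma}{S_{\gamma'}}-1-\log\frac{S_\gamma}{S_{\gamma'}}\Big)dF^1.
$$

**Theorem 2.1.** *Let $\gamma$ be $\sigma$-admissible, let $h$ be bounded, and let $H(t)=\int_{(0,t]}h\,d\Lambda_\gamma$. Then*
$$
E[vH(T)^2]\le\sigma\int h^2dF^1.\tag{8}
$$
*If $\gamma'$ is also $\sigma$-admissible, then*
$$
D(\gamma,\gamma')\le\sigma\,\mathrm{KL}(\gamma,\gamma').\tag{9}
$$
*Under (H1), each inequality is strict when its right side is positive and finite.*

**Note.** For an uncensored sample without ties and with constant $(m,v)$, the case (H1) follows from Hardy's inequality with constant $4$ (Hardy, Littlewood and Pólya 1952, Theorem 326). Proving such inequalities through a Riccati equation is classical; see Beesack (1961). Here one equation, (7), has to serve for all weights, censoring patterns and ties.

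**Proof.** All the expectations involving $H$ are finite by (3). For (8) we may replace $h$ by $|h|$, so assume $h\ge0$. We use repeatedly that, for $g\ge0$,
$$
E\Big[m\int_{(0,T]}g\,d\Lambda_\gamma\Big]=\int g\,dF^1\le Eg(T).\tag{10}
$$

*Proof of (8) under (H1).* Write $H_-(t)=H(t-)$. Since $d(H^2)=(H+H_-)h\,d\Lambda_\gamma$, (5) and (10) give
$$
\begin{aligned}
\rho^{-1}E[vH(T)^2]&\le\int\{q_*(H+H_-)h-q_*^2H^2\}\,dF^1\\
&=\int\{h^2-(h-q_*H)^2-q_*h\,\Delta H\}\,dF^1.
\end{aligned}
$$
This proves (8). Equality requires $h=q_*H$ and $h\Delta H=0$ almost everywhere. Then $H=q_*\int H_-\,d\Lambda_\gamma$, so $H=0$ by Gronwall's inequality, and $h=0$ almost everywhere.

*Proof of (8) under (H2).* We drop the subscript on $k$ and $G$. Let $\ell_t$ be the contribution of $(t,\infty)$ to $\ell(\Lambda_\gamma)$, and put $q(t)=Q(\ell_t)$. This function is bounded, nonincreasing and right continuous, and $k(q)\ge0$. We claim that
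$$
d(qH^2)\le\{h^2+k(q)H^2\}\,d\Lambda_\gamma.\tag{11}
$$
The continuous part of the left side is $\{k(q)H^2-q^2H^2+2qHh\}\,d\Lambda^c_\gamma$, which satisfies the bound.

At a jump of $\Lambda_\gamma$ of size $\lambda$ at $t$, set
$$
u(y)=Q\{\ell_t-b^{-1}\log(1-by)\},\qquad 0\le y\le\lambda.
$$
Then $u(0)=q(t)$, $u(\lambda)=q(t-)$ and $(1-by)u'=G(u)$. Since $G'\ge-b$, we have $(1-by)u''=\{G'(u)+b\}u'\ge0$ almost everywhere. So $u$ is convex, and
$$
u'=G(u)+byu'\ge G(u)+b\{u-u(0)\}\ge u^2-k(q(t)).
$$
With $\eta(y)=H(t)-h(t)y\in[0,H(t)]$, it follows that
$$
-(u\eta^2)'\le k(q(t))\eta^2-u^2\eta^2+2u\eta h(t)\le k(q(t))H(t)^2+h(t)^2.
$$
Integration over $[0,\lambda]$ gives (11) at the jump.

Now use $v/\sigma\le mq-k(q)$, followed by (11) and (10):
$$
\sigma^{-1}E[vH(T)^2]\le\int\{h^2+k(q)H^2\}\,dF^1-E[k(q(T))H(T)^2]\le\int h^2dF^1.
$$

*Proof of (9).* Let $\beta$ be a bounded perturbation of $\gamma$, with $\sum_r\beta_r=0$, which vanishes where $\gamma$ does. Put
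$$
\dot m=\sum_r\beta_rw_r,\qquad \dot S(t)=E[\dot m1\{T\ge t\}],\qquad \chi^2=\sum_r\beta_r^2/\gamma_r.
$$
By the Cauchy–Schwarz inequality, $\dot m^2\le v\chi^2$. For the bounded function $h=\dot S/S_\gamma$, we therefore have
$$
\int h^2dF^1=E[\dot mH(T)]\le(E\chi^2)^{1/2}\{E[vH(T)^2]\}^{1/2}.
$$
Hence (8) gives
$$
\int(\dot S/S_\gamma)^2\,dF^1\le\sigma E\chi^2.\tag{12}
$$
Apply (12) at the weights $\gamma'+s(\gamma-\gamma')$ with $\beta=\gamma-\gamma'$. Multiply by $1-s$ and integrate over $0<s<1$. By Taylor's formula the result is (9). Under (H1), (12) is strict whenever $0<E\chi^2<\infty$, which gives the last assertion. ∎

**Theorem 2.2.** *Let $F$ be any distribution.*

*(a) If $\rho\le1$, then (2) has exactly one solution $\hat\Lambda$, and the iterates $\Lambda^{(j+1)}=\Psi_F(\Lambda^{(j)})$ converge to it from every start. Their weights satisfy*
$$
\mathrm{KL}(\hat\gamma,\gamma^{(j)})\le\frac{(b-a)^2}{ab}\,\rho^{\,j-1},\qquad j\ge1.
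$$

*(b) If $\rho>1$, then at most one solution has $\ell(\Lambda)<L$. In particular, the solution is unique if $\ell(A/a)<L$.*

**Note.** The rate is obtained by the three-point argument for Bregman gradient methods (Lu, Freund and Nesterov 2018). Kunstner, Kumar and Schmidt (2021) analyze EM from this point of view.

**Proof.** Let $\hat\Lambda$ be a solution with weights $\hat\gamma$. Let $\gamma$ be any weights, and let $\tilde\gamma$ be the weights of $\Lambda_\gamma$. The exponential form of the posterior and Fubini's theorem give
$$
\begin{aligned}
\mathrm{KL}(\hat\gamma,\tilde\gamma)+\mathrm{KL}(\tilde\gamma,\hat\gamma)
&=E[(\hat m-\tilde m)\{\Lambda_\gamma(T)-\hat\Lambda(T)\}]\\
&=\int(S_{\hat\gamma}-S_{\tilde\gamma})(S_\gamma^{-1}-S_{\hat\gamma}^{-1})\,dF^1\\
&=D(\hat\gamma,\gamma)+D(\tilde\gamma,\hat\gamma)-D(\tilde\gamma,\gamma).
\end{aligned}\tag{13}
$$
By (3), this quantity is at most $(b-a)^2/(ab)$.

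If $\gamma$ belongs to another solution, then $\tilde\gamma=\gamma$, and (13) becomes
$$
\mathrm{KL}(\hat\gamma,\gamma)+\mathrm{KL}(\gamma,\hat\gamma)=D(\hat\gamma,\gamma)+D(\gamma,\hat\gamma).\tag{14}
$$
In case (a), the strict form of (9) forces $\gamma=\hat\gamma$. In case (b), two solutions with $\ell<L$ are both $\sigma$-admissible for some $\sigma<1$, by continuity of $L_\sigma$. So (9) again forces $\gamma=\hat\gamma$. The last sentence of (b) follows from (3).

Finally, in case (a) we have $D(\tilde\gamma,\hat\gamma)\le\mathrm{KL}(\tilde\gamma,\hat\gamma)$. Thus (13) gives $\mathrm{KL}(\hat\gamma,\tilde\gamma)\le D(\hat\gamma,\gamma)\le\rho\,\mathrm{KL}(\hat\gamma,\gamma)$, and the rate follows by induction. ∎

The next result is the converse. We call weights, or a vector $p$, *extreme* if they are supported on two classes $r^-$ and $r^+$ at which $w$ is smallest and largest. For given $w$ and $m$, we have
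$$
v\le(w_{r^+}-m)(m-w_{r^-}),\tag{15}
$$
with equality for extreme weights (Bhatia and Davis 2000).

**Theorem 2.3.** *(a) For each $0<\sigma<\rho$, some sample has a solution at which $M$ has an eigenvalue greater than $\sigma$.*

*Suppose now that $\rho>1$.*

*(b) For each $L'>L$, some sample has two solutions with $\ell<L'$. This remains true after small changes of the $p_i$.*

*(c) For some sample, $\mathcal L_n$ has two distinct global maximizers $\Lambda\le\Lambda'$.*

*(d) For each $N$ there is a distribution $F$ such that, under independent sampling from $F$, almost surely $\mathcal L_n$ has at least $N$ strict local maxima for all large $n$.*

*In all these examples $p$ is extreme and the failure times are distinct.*

**Proof.** (a) Fix $\sigma'\in(\sigma,\rho)$ and put $\tau=L_{\sigma'}$. Appendix 1 constructs a distribution with continuous $F^1$ and an atom of censored subjects at the final time $\tau$. It has extreme weights $\gamma$ with $\Lambda_\gamma(t)=t$, and there is a bounded $h$ with $E[vH(T)^2]=\sigma'\int h^2dF^1>0$.

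Draw $n$ subjects and keep their weights. By the Glivenko–Cantelli theorem, the sample versions of $S_\gamma$, $\Lambda_\gamma$ and $H$ converge uniformly. The jumps of $\Lambda_\gamma$ are $O(1/n)$. So for large $n$ the sample satisfies
$$
E[vH(T)^2]>\sigma\int h^2dF^1,\tag{16}
$$
and $\ell(\Lambda_\gamma)$ is as close to $\tau$ as we please.

Perturb the numbers $g_i=\gamma_{ir^+}$ slightly, so that $0<g_i<1$ and $\det(I-M)\ne0$. This is possible because the determinant is a rational function of $g$ which equals one at $g=0$. Then redefine $p_{ir}\propto\gamma_{ir}\exp\{w_{ir}\Lambda_\gamma(T_i)\}$. Now $\Lambda^\circ=\Lambda_\gamma$ is a solution, and (16) proves (a).

(b) Use this sample with $\sigma=1$ and with $\sigma'$ so close to $1$ that $\ell(\Lambda^\circ)<L'$. The matrix $M$ has positive entries, since $v>0$ for the subjects censored at $\tau$. Its Perron eigenvalue exceeds one; let $h>0$ be the eigenvector. For small $\epsilon>0$,
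$$
\Psi_F(\Lambda^\circ-\epsilon H)\le\Lambda^\circ-\epsilon H.
$$
Thus $\Lambda^-\le\Lambda^\circ-\epsilon H$ is a second solution, and $\ell(\Lambda^-)\le\ell(\Lambda^\circ)$. By the implicit function theorem, $\Lambda^\circ$ persists under small changes of the $p_i$, and the same argument applies.

(c) Keep the sample of (b), but replace $(p_{ir^-},p_{ir^+})$ in (1) by $(1,e^{\xi_i})$. Normalizing these vectors would change (1) only by a term free of $\Lambda$. Let $\Pi(\xi)$ be the maximum over $\Lambda$. Evaluation at one fixed $\Lambda$ gives $\Pi(\xi)\ge\sum_i\max(\xi_i,0)-C$. Since $0<g_i<1$, the function $\Pi(\xi)-\sum_ig_i\xi_i$ attains its minimum, at $\xi^\dagger$ say.

Suppose the maximizer at $\xi^\dagger$ is unique. The maximum of a $C^1$ family over a compact set is differentiable wherever the maximizer is unique, and its gradient is the partial gradient at that maximizer (Danskin 1967). Hence the posterior probabilities of $r^+$ at the maximizer are the $g_i$. The maximizer solves (2), so it equals $\Lambda^\circ$. But (16) makes (4) positive there, which is a contradiction.

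So there are two maximizers. At each failure time, the jumps of their pointwise maximum and minimum lie between the two original jumps and have the same sum. By concavity of the logarithm, the maximum and minimum are also maximizers.

(d) The proof is given in Appendix 2. ∎

## 3. Joint mixture model of ordinal responses and survival times

In this section we apply Theorems 2.1–2.3 to the model of Hirose and Liu (2018).

**Ordinal responses:** A subject belongs to class $r$ with probability $\pi_r>0$ and answers $J$ items at each visit. Given the class, the answers are independent. Item $j$ takes the value $l\in\{1,\dots,l_0\}$ with probability proportional to $\exp\{\mu_l+\phi_l(\nu_j+\theta_r)\}$, where $0=\phi_1\le\dots\le\phi_{l_0}=1$. Write $\alpha=(\mu,\nu,\phi)$, and let $Y$ be the response history. The number of visits may vary between subjects and is not bounded in advance.

**Survival times:** The relative risks are $w_r=\exp(\theta_r\delta_0+X\delta_1)$, where $X$ ranges over a compact set. With $\Theta=(\theta,\alpha,\delta)$, the log-likelihood is (1) plus a term free of $\Lambda$, where
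$$
p_r\propto\pi_rP(Y\mid\theta_r,\alpha)\,w_r^{\,d}.\tag{17}
$$
We denote its maximum over $\Lambda$ by $pl_n(\Theta,\pi)$. The hazard ratios between extreme classes and between extreme covariate values are
$$
\kappa=\max_{r,r'}e^{(\theta_r-\theta_{r'})\delta_0},\qquad K=\max_{X,X'}e^{(X-X')\delta_1}.
$$
We assume $\kappa>1$. For the converse statements only, we need a nonlattice condition.

- **(N)** The log-likelihood ratio of $r^+$ to $r^-$ for the answers at one visit takes a positive value and a negative value whose ratio is irrational.

With the other parameters fixed, (N) holds for all but countably many values of $\mu_{l_0}$ (Appendix 3).

### 3.1. The threshold

Define
$$
\kappa^*(K)=\begin{cases}\dfrac{\sqrt5\,(K+1)+2\sqrt K}{\sqrt5\,(K+1)-2\sqrt K},&1\le K\le5,\\[3mm]
1+\dfrac{1+2\sqrt{K-1}}{K},&K\ge5.\end{cases}
$$
For example, $\kappa^*(1)=(3+\sqrt5)/2$, $\kappa^*(5)=2$ and $\kappa^*(10)=1.7$.

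**Theorem 3.1** (The uniqueness threshold). *Fix $\Theta$. Then $\rho\le1$ if and only if $\kappa\le\kappa^*(K)$. Under (N) the following are equivalent, where (ii)–(v) range over all $\pi$ and all samples.*

*(i) $\kappa\le\kappa^*(K)$.*

*(ii) Equation (2) always has exactly one solution.*

*(iii) The likelihood always has exactly one maximizer in $\Lambda$.*

*(iv) The function $pl_n$ is always differentiable at $(\Theta,\pi)$.*

*(v) The number of local maxima in $\Lambda$ is uniformly bounded.*

*Statement (i) implies the others without (N).*

**Proof.** The first assertion is calculated in Appendix 4. So (i) implies (ii) by Theorem 2.2. Clearly (ii) implies (iii) and (v), and (iii) implies (iv) by Danskin's theorem.

Suppose (i) fails. By Appendix 3, finitely many response histories and a suitable $\pi$ approximate all extreme vectors $p$ uniformly through (17). The examples of Theorem 2.3(d) survive such an approximation (Appendix 2). Hence (v) fails.

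To disprove (iv), take the sample of Theorem 2.3(c), with vectors $p^\dagger=(p_i^\dagger)$. For general $p$, multiply each $p_{ir^+}$ in (1) by $e^s$, and call the resulting maximum $\Pi(p,s)$. This function is continuous in $(p,s)$ and convex in $s$. At each maximizer, $\Gamma=\sum_i\gamma_{ir^+}$ is a subgradient in $s$.

At $(p^\dagger,0)$, the quantity $\Gamma$ takes finitely many values. It takes at least two, because there are ordered maximizers and $\gamma_{ir^+}$ is strictly decreasing in $\Lambda(T_i)$. Choose $y$ between the smallest and largest of these values and different from all of them. Then $\Pi(p^\dagger,s)-ys$ has a strict minimum at $s=0$. So for $p$ near $p^\dagger$, the function $\Pi(p,s)-ys$ has a minimizer $s(p)$, and $s(p)\to0$ as $p\to p^\dagger$.

If $\Pi(p,\cdot)$ were differentiable at $s(p)$, every maximizer there would have $\Gamma=y$. This is impossible for $p$ close to $p^\dagger$, since limits of maximizers are maximizers. Choose such a $p$ of the form (17). Multiplying $\pi_{r^+}$ by $e^s$ and normalizing gives a smooth path on which $pl_n$ equals $\Pi(p,s)$ plus a smooth function. Hence (iv) fails. ∎

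**Note.** Suppose $K=1$, and scale the risks so that they range from $1$ to $\kappa$. Appendix 4 gives $\rho=(\kappa-1)^2/\kappa$. For $\kappa>(3+\sqrt5)/2$, with $\omega=\sqrt{\kappa^2-3\kappa+1}$, it also gives
$$
L=\frac2\omega\Big\{\arctan\frac{2\kappa-3}{\omega}-\arctan\frac{2\kappa+2-5\sqrt\kappa}{\omega}\Big\}+\log\frac{\kappa-1}{\kappa-2}.\tag{18}
$$
Under (N), this bound is sharp within the joint model, by Theorem 2.3(b) and Appendix 3.

For comparison, the local condition of Hirose and Liu (2018) is $|w_r-m|<1/\Lambda(t_{\max})$. When the posterior can approach either extreme class, it allows a cumulative hazard of at most $1/(\kappa-1)$.

| $\kappa$ | 2 | 2.5 | 3 | 4 |
|---|---|---|---|---|
| Earlier local bound $1/(\kappa-1)$ | 1 | 0.67 | 0.50 | 0.33 |
| Sharp bound | $\infty$ | $\infty$ | 4.36 | 1.43 |

### 3.2. Curvature of the profile likelihood

Let $\vartheta$ be free coordinates for $(\Theta,\pi)$. After profiling, the M-step maximizes
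$$
\Phi(\vartheta,\gamma)=\sum_{i,r}\gamma_{ir}\log\{\pi_rP(Y_i\mid\theta_r,\alpha)w_{ir}^{d_i}\}-\sum_id_i\log\sum_{j:T_j\ge T_i}\sum_r\gamma_{jr}w_{jr}.
$$
At the weights $\hat\gamma$ of $\Lambda^+$, define
$$
I_c=-\partial_\vartheta^2\Phi,\qquad u_{ir}=\partial_\vartheta\partial_{\gamma_{ir}}\Phi,\qquad I_m=\sum_i\operatorname{Cov}_{r\sim\hat\gamma_i}(u_{ir}).
$$
These matrices do not involve derivatives of the implicit function. The difference $I_c-I_m$ has the form of the formula of Louis (1982). The next theorem bounds its error in a finite sample.

**Theorem 3.2** (The observed profile information). *Suppose $\hat\gamma$ is $\sigma$-admissible with $\sigma<1$. When $\rho<1$, this holds for every sample with $\sigma=\rho$. Then $pl_n$ is real analytic near $\vartheta$, and in the order of symmetric matrices,*
$$
I_c-\frac{I_m}{1-\sigma}\ \le\ -\partial_\vartheta^2\,pl_n\ \le\ I_c-I_m.
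$$

**Proof.** Every solution has $d\Lambda\le d\Lambda^+$, so its weights are admissible. By (9) and (14), the solution is unique.

We use the variational form of EM (Neal and Hinton 1998), $\log\sum_rc_r=\max_\gamma\sum_r\gamma_r\log(c_r/\gamma_r)$. Maximizing first over $\Lambda$ gives
$$
pl_n(\vartheta)=\max_\gamma\Big\{\Phi(\vartheta,\gamma)-\sum_{i,r}\gamma_{ir}\log\gamma_{ir}\Big\}+\text{constant}.
$$
A maximizing $\gamma$ must be the weights of $\Lambda_\gamma$, so it is the interior point $\hat\gamma$. Let $\mathcal Q(\beta)$ be the negative Hessian in $\gamma$ at this point, on the perturbations with $\sum_r\beta_{ir}=0$. By (12),
$$
(1-\sigma)\sum_{i,r}\beta_{ir}^2/\hat\gamma_{ir}\le\mathcal Q(\beta)\le\sum_{i,r}\beta_{ir}^2/\hat\gamma_{ir}.
$$
Compactness of the set of weights and the analytic implicit function theorem show that $pl_n$ is analytic near $\vartheta$. For every vector $z$,
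$$
z^T(\partial_\vartheta^2pl_n)z=-z^TI_cz+\max_\beta\Big\{2\sum_{i,r}\beta_{ir}z^Tu_{ir}-\mathcal Q(\beta)\Big\}.
$$
If $\mathcal Q$ is replaced by $c\sum\beta_{ir}^2/\hat\gamma_{ir}$, the last maximum equals $z^TI_mz/c$. Take $c=1$ and $c=1-\sigma$. ∎

### 3.3. A false solution in a correctly specified model

The distributions in Theorem 2.3 need not belong to the model. We now give an example which does. Take two equally likely classes, $\theta_1=0\ne\theta_2$, any fixed $\alpha$, and one visit at baseline. Let $X$ be Bernoulli$(1/2)$, independent of the class and the responses. Let $\Lambda_0(t)=t$, and censor at time $1$. Choose $\delta$ so that $e^{\theta_2\delta_0}=z^2$ and $e^{\delta_1}=1/z$. The true hazard $\Lambda_0$ solves (2), as in Hirose and Liu (2018, Appendix 2).

**Theorem 3.3.** *Put $x_z=\frac32z^{-2}\log z$. For large $z$, equation (2) at the true parameter and the true distribution has a second solution with $\Lambda(1)<x_z$. Almost surely for all large $n$, the likelihood at the true parameter has a strict local maximum with $\Lambda(1)\le x_z$, and the EM iterates started from $0$ never exceed $x_z$.*

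**Proof.** The risks are $(1,z^2)$ when $X=0$ and $(1/z,z)$ when $X=1$. The likelihood ratio of the responses lies in $[1/C,C]$, with $C$ free of $z$. Consider the weights of the constant function $x_z$.

A failure with $X=0$ has posterior odds for class 2 of at least $C^{-1}z^2e^{-z^2x_z}=C^{-1}\sqrt z$. A censored subject with $X=1$ has odds at least $1/(2C)$ for large $z$, and such subjects have probability at least $1/(4e)$. Put $u(t)=P(X=0,d=1,T\ge t)$. For large $z$ and a constant $c>0$, we obtain
$$
S_\gamma(t)\ge0.9z^2u(t)+cz,\qquad 0<t\le1.
$$

We split $\int dF^1/S_\gamma$ into three parts. Failures with $X=0$ contribute at most
$$
\int_0^1\frac{du}{0.9z^2u+cz}=\frac{10}{9}z^{-2}\log z+O(z^{-2}).
$$
Failures with $X=1$ before time $1/2$ contribute $O(z^{-2})$, because $u(1/2)\ge(e^{-1/2}-e^{-1})/4$. The remaining failures have probability at most $e^{-z/2}+1/z$, so they also contribute $O(z^{-2})$.

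Hence $\Psi_F(x_z)(1)<x_z$ for large $z$. The constants $(-1,x_z)$ therefore form a trap in the sense of Appendix 2. The assertions follow from monotonicity and Step 1 of that appendix. ∎

## 4. Discussion

The constant $\rho$ is the supremum, over all data sets, of the fraction of missing information about the baseline hazard. The implicit function is single valued for all data exactly when $\rho\le1$. The positive results use no property of the response model. They also cover class specific covariate effects and covariate dependent class probabilities, provided the classes share a baseline and the relative risks do not depend on time. For a given sample, uniqueness can be examined by iterating from $0$ and from $A/a$, since it holds exactly when the two limits agree.

The results concern $\Lambda$ at a fixed value of $(\Theta,\pi)$, and they do not exclude several maxima in $(\Theta,\pi)$. Necessity in Theorem 3.1 allows many visits, so a design with few visits may have a larger threshold. Theorem 3.3 shows that correct specification does not remove false solutions. We have not determined the smallest hazard ratio at which they appear in a correctly specified population.

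## Appendix 1: The extremal distribution

Fix $0<\sigma<\rho$, and put $\tau=L_\sigma$ and $k=k_\sigma$. For $0<t\le\tau$, let $q(t)=Q(\tau-t)$, with $Q$ from (7). Then $q'=k(q)-q^2$ and $q(0+)=\infty$. Since $0\le k(q)\le bq$ and $(1/q)'=1-k(q)/q^2$, we get
$$
t-bt^2/2\le1/q(t)\le t.
$$
Thus $q(t)=1/t+O(1)$. Define
$$
H(t)=\exp\Big(-\int_t^\tau q\Big),\qquad h=H'=qH.
$$
Both $H(t)/t$ and $h(t)$ are bounded away from zero and infinity, and $h'=k(q)H$.

Choose measurably $w(t)\in\mathcal W$ and extreme weights $\gamma(t)$ whose moments satisfy
$$
m(t)q(t)-v(t)/\sigma=k(q(t)).
$$
This is possible by (15) and compactness. Since $k(q(\tau))=0$, we have $v(\tau)=\sigma m(\tau)q(\tau)>0$.

Let $s(t)=s_0\exp(-\int_0^tm)$. Give $F$ a failure density $s(t)$ on $(0,\tau)$ and a censored mass $s(\tau)/m(\tau)$ at $\tau$, where $s_0$ makes the total mass one. A subject observed at $t$ has risks $w(t)$ and $p_r\propto\gamma_r(t)e^{w_r(t)t}$. Then
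$$
S_\gamma(t)=\int_t^\tau ms+s(\tau)=s(t).
$$
So $\Lambda^\circ(t)=t$ solves (2), with weights $\gamma$.

Finally, $(sh)'=s\{k(q)-mq\}H=-svH/\sigma$. Integrating from $t$ to $\tau$ and adding the censored mass gives
$$
E[vH(T)1\{T\ge t\}]=\sigma s(t)h(t).\tag{19}
$$
Multiplying by $h$ and integrating over $(0,\tau)$ yields $E[vH(T)^2]=\sigma\int h^2dF^1$.

## Appendix 2: Proof of Theorem 2.3(d) (Arbitrarily many local maxima)

We use the method of sub- and supersolutions for monotone maps; see Amann (1976). Call $F$ *regular* if $F^1$ is nonzero and has no atoms, and if there is a $\tau$ with $T\le\tau$ almost surely and $P(T=\tau)>0$. A *trap with margin $\epsilon>0$* is a pair of bounded measurable functions $U\le V$ on $(0,\tau]$ such that
$$
\Psi_F(U)\ge U+\epsilon,\qquad\Psi_F(V)\le V-\epsilon.
$$
Two traps $(U,V)$ and $(U',V')$ are *separated* if $V(T)<U'(T)$ or $V'(T)<U(T)$ with positive probability.

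The posterior mean $m(O,x)$ is uniformly continuous in $p$ for bounded $x$, and $S_\gamma\ge aP(T=\tau)$. Hence traps survive uniformly small changes of $p$.

**Step 1: a trap contains a local maximum.** By the Glivenko–Cantelli theorem, a trap for a regular $F$ is almost surely a trap for the empirical distribution $F_n$ for all large $n$. Let $\mathcal B$ be the set of step functions in the domain of $\mathcal L_n$ with $U(T_i)\le\Lambda(T_i)\le V(T_i)$ for all $i$. It contains $\Psi_{F_n}(U)$, and $\Psi_{F_n}$ maps it into its interior.

The likelihood attains its maximum over $\mathcal B$. One EM step from a maximizer gives an interior maximizer. This is a local maximum, and it is strict because there are finitely many critical points. Separated traps give distinct maxima for large $n$. So it remains to construct a regular $F$ with $N$ pairwise separated traps.

**Step 2: a block with a low trap and a narrow high trap.** Take $F$ from Appendix 1 with $1<\sigma<\rho$. The derivative of $\Psi_F$ at $\Lambda^\circ$, in the sup-norm, is
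$$
(\mathcal Tg)(t)=\int_0^t\frac{E[vg(T)1\{T\ge u\}]}{s(u)}\,du.
$$
By (19), $\mathcal TH=\sigma H$. Also $\mathcal T1\le CH$ for a constant $C$, because $H(t)/t$ is bounded below. So for small $\eta>0$, the function $g=H-\eta$ satisfies $\mathcal Tg\ge g+\eta$ and $g(\tau)>0$.

Put $U_0=\Lambda^\circ+\epsilon_0g$ and $V_0=\Lambda^\circ-\epsilon_0g$, with $\epsilon_0>0$ small. Then for some $c>0$,
$$
\Psi_F(U_0)\ge U_0+2c,\qquad\Psi_F(V_0)\le V_0-2c,\qquad V_0(\tau)<U_0(\tau).
$$
For $|x|<c$, the iterates of $\Psi_F-x$ from $U_0$ increase to a bounded function $W_x$ with $\Psi_F(W_x)=W_x+x$. This function is nonincreasing in $x$. Fix a continuity point $x$ of $x\mapsto W_x(\tau)$.

For any distribution, let the superscript $[x]$ denote the replacement of $p_r$ by a vector proportional to $p_re^{w_rx}$. Then $\Psi_{F^{[x]}}(\Lambda+x)=\Psi_F(\Lambda)$. Put $B=F^{[x]}$. For small $\delta>0$, the pair
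$$
(U,V)=(W_{x+\delta}+x,\ W_{x-\delta}+x)
$$
is a trap for $B$ with margin $\delta$, and $V(\tau)-U(\tau)\to0$ as $\delta\to0$. The pair $(-1,V_0+x)$ is also a trap for $B$, and $V_0(\tau)+x<U(\tau)$.

**Step 3: induction.** The block $B$ settles the case $N=1$. Suppose a regular $F'$ has $N$ pairwise separated traps $(U_j,V_j)$ with margin $\epsilon$. Choose $\delta$ so that $V(\tau)-U(\tau)\le\epsilon/2$, and put $y=U(\tau)$. Obtain $F''$ from $(F')^{[y]}$ by adding $\tau$ to all times. Let $\bar F=(1-\eta)B+\eta F''$, which is regular.

On $(0,\tau]$ we have $\Psi_{\bar F}(\Lambda)=\Psi_B(\Lambda)+O(\eta)$, uniformly in $\Lambda$. Take $\eta>0$ so small that the inequalities of both traps of Step 2 keep a positive margin there. For $t>0$,
$$
\Psi_{\bar F}(\Lambda)(\tau+t)=\Psi_{\bar F}(\Lambda)(\tau)+\Psi_{F'}\{\Lambda(\tau+\cdot)-y\}(t).\tag{20}
$$

Extend $U$ and $V$ to time $\tau+t$ by $y+U_j(t)$ and $y+V_j(t)$. By (20), the image of the lower function at $\tau+t$ is at least $y+U_j(t)+\epsilon$. The image of the upper function is at most
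$$
V(\tau)+V_j(t)-\epsilon\le y+V_j(t)-\epsilon/2.
$$
This gives $N$ pairwise separated traps for $\bar F$.

Since $\Psi_{\bar F}$ is uniformly bounded, extending $(-1,V_0+x)$ by $-1$ and by a large constant gives one more trap. It is separated from the others on the atom $T=\tau$. ∎

## Appendix 3: Approximation of extreme vectors by ordinal responses

Let $\zeta$ be the log-likelihood ratio in (N), and let $\zeta_1>0>\zeta_2$ be two of its values with irrational ratio. The numbers $i\zeta_1+j\zeta_2$, for positive integers $i$ and $j$, are dense in $\mathbb R$. Each is the log-likelihood ratio of a response history with $i+j$ visits.

Fix $\pi_{r^+}/\pi_{r^-}$. In (17), the log odds of $r^+$ to $r^-$ equal this log-likelihood ratio plus $\log(\pi_{r^+}/\pi_{r^-})+d\log\kappa$. So for each $\epsilon>0$, finitely many histories make $p_{r^+}/(p_{r^-}+p_{r^+})$ an $\epsilon$-net of $[0,1]$, for both values of $d$ and every $X$. If $R>2$, we then take the remaining $\pi_r$ so small that the other classes have total mass below $\epsilon$ for these histories.

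Every extreme $p$ is thus within $O(\epsilon)$ of a vector (17). Only the order of the observed times matters in (2), so all visits can be placed before these times.

It remains to check that (N) is typical. The extreme values of $\zeta$ are $\zeta(1,\dots,1)$ and $\zeta(l_0,\dots,l_0)$. They have opposite signs, because the two response distributions differ, and
$$
\zeta(l_0,\dots,l_0)-\zeta(1,\dots,1)=J(\theta_{r^+}-\theta_{r^-}).
$$
The value $\zeta(l_0,\dots,l_0)$ is analytic in $\mu_{l_0}$, is never zero, and tends to zero as $\mu_{l_0}\to\infty$. Hence it is a rational multiple of $J(\theta_{r^+}-\theta_{r^-})$ for only countably many $\mu_{l_0}$. For all other values, (N) holds.

## Appendix 4: Calculation of the constants in the joint model

The value of $\rho$ is unchanged when all risks are multiplied by a constant. So assume that a subject's risks range from $c$ to $c\kappa$, where $1\le c\le K$ and both endpoints occur.

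By (5) and the inequality $q(m-q)\le m^2/4$, we have $\rho\le1$ if and only if some $q>0$ satisfies $v\le q(m-q)$ on $\mathcal A$. By (15), this means
$$
(c\kappa-m)(m-c)\le q(m-q),\qquad c\le m\le c\kappa,\tag{21}
$$
for every $c$ that occurs. Taking $m=c=1$ forces $q\le1$. For $q\le c$,
$$
\sup_{c<m\le c\kappa}\frac{(c\kappa-m)(m-c)}{m-q}=\big(\sqrt{c\kappa-q}-\sqrt{c-q}\big)^2.
$$
Hence (21) is equivalent to $\kappa\le f(q/c)$, where
$$
f(y)=1+y+2\sqrt{y(1-y)},\qquad 0\le y\le1.
$$
This function is strictly concave, so only $c=1$ and $c=K$ matter. The threshold is therefore
$$
\max_{0<q\le1}\min\{f(q),f(q/K)\}.
$$

The maximum of $f$ is $(3+\sqrt5)/2$, attained at $y_0=(5+\sqrt5)/10$. This settles $K=1$. Also $f(1/5)=f(1)=2$. For $K\ge5$, the function $f(q/K)$ is increasing in $q$ and at most $f(1)$. So $q=1$ is optimal, and the threshold is $f(1/K)=\kappa^*(K)$.

For $1<K<5$, the difference $f(q)-f(q/K)$ is positive at $y_0$ and negative at $1$. At a zero between them we have $q/K<y_0<q$. Moving $q$ in either direction lowers one of the two values, so this $q$ is optimal. If the common value is $\bar\kappa$, then $q$ and $q/K$ are the roots of
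$$
5y^2-2(\bar\kappa+1)y+(\bar\kappa-1)^2=0.
$$
Dividing the squared sum of the roots by their product gives
$$
\frac{\bar\kappa-1}{\bar\kappa+1}=\frac{2\sqrt K}{\sqrt5\,(K+1)}.
$$
Thus $\bar\kappa=\kappa^*(K)$.

Finally let $K=1$. The region $0\le v\le(\kappa-m)(m-1)$ is convex, so
$$
\rho=\max_{1\le m\le\kappa}\frac{4(\kappa-m)(m-1)}{m^2}=\frac{(\kappa-1)^2}{\kappa}.
$$
When $\rho>1$, the same maximization over $m$ gives $q_1=(\sqrt\kappa-1)^2$ and
$$
G_1(q)=\begin{cases}\{(5q-\kappa-1)^2+4\omega^2\}/20,&q_1\le q\le\kappa-1,\\ q(q-1),&q\ge\kappa-1.\end{cases}
$$
Integration in (6) gives (18).
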